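\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Sampled Multiplicative Iteration for Nonnegative Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative iteration of Xiao and Chen for nonnegative least squares is monotone, but every step reads the whole matrix, and relative error $\varepsilon$ can require order $1/\varepsilon$ steps. We give a modified iteration whose inner steps sample one entry from each row and each column. The objective still decreases monotonically to its global minimum, and positive definiteness is not needed. For an $m\times n$ matrix $A$ with $N$ nonzero entries of arbitrary signs and a solution $x^*$, the expected error falls below $\varepsilon\|\,|A|x^*\|^2$ after $N+\sqrt{N(m+n)/\varepsilon}$ expected operations, up to logarithmic factors. For nonnegative $A$ this is a relative error bound free of matrix constants. It improves the term $N/\sqrt\varepsilon$ in the best bound known to us by the factor $\sqrt{N/(m+n)}$, again up to logarithms. For positive definite problems a restarted version converges linearly.
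\end{abstract}

\section{Introduction}

Intensities, concentrations and probabilities cannot be negative, and fitting such quantities to data leads to the nonnegative least squares (NNLS) problem
\[
\min_{x\ge0}\ \|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n}.
\]
With $Q=A^TA$ and $h=A^Tb$ it becomes the nonnegative quadratic program (NNQP)
\begin{equation}\label{eq:nnqp}
\min_{x\ge0}\ F(x)=\tfrac12x^TQx-h^Tx .
\end{equation}
We allow $Q$ to be singular and $h$ to be any vector for which a minimizer $x^*$ exists, and write $F^*=F(x^*)$. The matrix $A$ has columns $a_1,\dots,a_n$, no zero row or column, and $N$ nonzero entries. Norms without a subscript are Euclidean. Absolute values, positive and negative parts, inequalities, and products and quotients of vectors are taken entrywise.

Besides the active set methods that go back to Lawson and Hanson~\cite{LH}, problem \eqref{eq:nnqp} has long been treated by multiplicative iterations. For nonnegative data, the image space reconstruction algorithm (ISRA) of~\cite{DM} is
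\[
x_i\leftarrow x_i\,\frac{h_i}{(Qx)_i}.
\]
It was analyzed in~\cite{DP,Egg}, and Lee and Seung~\cite{LS} used the same update for matrix factorization. Versions for data of both signs are due to Sha et al.~\cite{SLSL}, to Brand and Chen~\cite{BC}, and to Xiao and Chen~\cite{XC}, whose iteration is
\begin{equation}\label{eq:xc}
x_i\leftarrow x_i\,\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}
=x_i\left[1-\frac{\nabla F(x)_i}{(|Q|x)_i+h_i^-+\delta}\right],\qquad\delta>0 .
\end{equation}
The main theorem of~\cite{XC} states that, for positive definite $Q$, this iteration decreases $F$ monotonically to $F^*$. It gives no rate.

Explicit bounds are known for other methods. For $A\ge0$, Diakonikolas, Li, Padmanabhan and Song~\cite{DLPS} reach expected error $\varepsilon|F^*|$ in $O(N(\log n+1/\sqrt\varepsilon))$ operations by an accelerated coordinate method. To our knowledge this is the best bound of its kind that involves no matrix constants. Bonettini, Porta and Ruggiero~\cite{BPR} accelerate scaled gradient methods when the changes of the scaling are summable, and the search for a good diagonal scaling is studied in~\cite{JLMSST,KPSH}. All three work with full matrix-vector products or gradients. Carmon, Jin, Sidford and Tian~\cite{CJST1,CJST2} replace most products by samples, but their bounds are expressed in norms fixed in advance. In the weighted $\ell_1$ geometry, for instance, the relevant size of the solution is $\sum_i\|a_i\|x_i^*$. This is never smaller than $\|\,|A|x^*\|$ and can be $\sqrt n$ times larger.

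In this paper we modify \eqref{eq:xc} so that both conclusions of the theorem of Xiao and Chen remain true, and expected error $\varepsilon\|\,|A|x^*\|^2$ is reached in
\begin{equation}\label{eq:main}
\widetilde O\Bigl(N+\sqrt{N(m+n)/\varepsilon}\Bigr)
\end{equation}
expected operations. The logarithms hidden in $\widetilde O$ are given in Theorem~\ref{thm:main}. No estimate of $x^*$ or of $\|A\|$ is required. If $A\ge0$, then $\|\,|A|x^*\|^2=2|F^*|$. For a dense nonnegative $n\times n$ matrix and $\varepsilon=1/n$, iteration \eqref{eq:xc} can need order $n^3$ operations, the bound of~\cite{DLPS} is $O(n^{5/2})$, and \eqref{eq:main} is $\widetilde O(n^2)$, nearly the cost of reading $A$.

Several ingredients are borrowed. The diagonal scaling is of the kind used in the auxiliary functions of~\cite{LS,XC}. The extragradient steps with snapshots follow Alacaoglu and Malitsky~\cite{AM}; see also~\cite{CJST1}. Step sizes that grow with the distance travelled appear in~\cite{IHC}. Koufogiannakis and Young~\cite{KY} used sampled multiplicative weights to separate $N$ from $\varepsilon$ for packing and covering linear programs. What we add is a multiplicative rule that learns the scaling and the sampling probabilities together, and a proof that this costs only logarithmic factors.

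Section~\ref{sec:alg} describes the iteration and proves the main theorem. Section~\ref{sec:app} treats nonnegative data, where we also show that \eqref{eq:xc} itself cannot satisfy \eqref{eq:main}, and positive definite problems. Section~\ref{sec:sum} is a summary.

\section{The Sampled Iteration and Its Convergence Analysis}\label{sec:alg}

For use in Section~\ref{sec:pd} we allow upper bounds, and minimize $F$ over
\[
X=\{x:0\le x\le\rho\},\qquad\rho\in[0,\infty]^n .
\]
Problem \eqref{eq:nnqp} is the case in which every $\rho_i=\infty$.

\subsection{Sampled Multiplicative Iteration}

In \eqref{eq:xc} the vector $x$ is both the current point and the vector that is multiplied. We give these roles to two vectors, a point $z$ and a positive \emph{envelope} $v\ge z$. Given a point $\bar z$, a gradient estimate $g$, a positive denominator $w$ and a step parameter $\tau$, put
\begin{equation}\label{eq:factor}
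r=\frac{\bar z}{v}-\tau\frac gw,\qquad
\xi_i=\begin{cases}(r_i-1)^+&\text{if }v_i<\rho_i,\\0&\text{otherwise,}\end{cases}
\end{equation}
and update
\begin{equation}\label{eq:update}
z\leftarrow\Pi(vr),\qquad v\leftarrow v\,\bigl(1+\beta\min\{\xi,1\}\bigr),
\end{equation}
where $\Pi$ clips to the box $[0,\min\{v,\rho\}]$ formed with the old $v$. If $\bar z=v$, $\tau=1$, $g=\nabla F(v)$ and $w=|Q|v+h^-+\delta$, then $r$ is exactly the factor in \eqref{eq:xc}. We shall take instead $w=|A|^Tc$ with $c\ge|A|v$, so that still $w\ge|Q|v$.

The updates are grouped into \emph{rounds}. A round receives a point $x\in X$, an integer $\tau\ge1$ and a number $\nu>0$. Its constants are
\[
T=\Bigl\lceil\frac N{m+n}\Bigr\rceil,\qquad p=\frac1T,\qquad\beta=\frac1{96},\qquad
\sigma=\frac1{48\tau T},\qquad K=2600\,\tau T .
\]
It also maintains a dual vector $y\in\mathbb R^m$ and a \emph{snapshot} $(\tilde z,\tilde y)$, at which
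\[
\tilde g=A^T\tilde y-h,\qquad\tilde q=A\tilde z
\]
are computed exactly.

\medskip
\noindent\textbf{Round$(x,\tau,\nu)$.} Set $z^0=\tilde z^0=0$, $y^0=\tilde y^0=\tilde y^{-1}=Ax$, $v_i^0=s_i=\nu/\|a_i\|$ and $c_j=\nu$. For $t=0,\dots,K-1$ do the following.
\begin{enumerate}
\item Put $\bar z^t=(1-p)z^t+p\tilde z^t$, $\ \bar y^t=(1-p)y^t+p\tilde y^t$ and $\hat y^t=(\bar y^t+\sigma\tilde q^t)/(1+\sigma)$.
\item Double each $s_i$ as often as needed to get $s\ge v^t$. Then double each $c_j$ as often as needed to get
\begin{equation}\label{eq:c}
c\ge\max\bigl\{|A|s,\ \tau|\hat y^t-\tilde y^t|,\ \tau|\tilde y^t-\tilde y^{t-1}|\bigr\}.
\end{equation}
Call the results $s^t$ and $c^t$, and put $w^t=|A|^Tc^t$.
\item Put $\hat z^t=\Pi(\bar z^t-\tau v^t\tilde g^t/w^t)$, clipping to $[0,\min\{v^t,\rho\}]$.
\item For each column $i$ draw a row $j$ with probability $|A_{ji}|c_j^t/w_i^t$, and put
\[
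g_i^t=\tilde g_i^t+\sgn(A_{ji})\,w_i^t\,(\hat y^t-\tilde y^t)_j/c_j^t .
\]
For each row $j$ draw a column $i$ with probability $|A_{ji}|s_i^t/(|A|s^t)_j$, and put
\[
q_j^t=\tilde q_j^t+\sgn(A_{ji})\,(|A|s^t)_j\,(\hat z^t-\tilde z^t)_i/s_i^t .
\]
\item Obtain $r^t,\xi^t,z^{t+1},v^{t+1}$ from $\bar z^t,v^t,g^t,w^t$ by \eqref{eq:factor} and \eqref{eq:update}. Put $y^{t+1}=(\bar y^t+\sigma q^t)/(1+\sigma)$.
\item If $T$ divides $t+1$, let $(\tilde z^{t+1},\tilde y^{t+1})$ be the average of $(z^l,y^l)$ over $t+2-T\le l\le t+1$. Otherwise keep the snapshot.
\end{enumerate}
Return $\hat x=K^{-1}\sum_{t<K}\hat z^t$, which lies in $X$.

\medskip
We can now define the iteration for \eqref{eq:nnqp}. For $x\ge0$ let $\Delta(x)$ be the largest decrease of $F$ that a feasible change of one coordinate can achieve. It is computed in $O(N)$ operations, and
\[
\Delta(0)=\max_i\frac{(h_i^+)^2}{2\|a_i\|^2}.
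\]
We assume $\Delta(0)>0$, since otherwise $0$ solves \eqref{eq:nnqp}. Start from any $x^0\ge0$ with $F(x^0)\le0$, for example the best nonnegative multiple of an initial guess. For $k=0,1,\dots$ compute
\begin{equation}\label{eq:outer}
\hat x=\text{Round}\Bigl(x^k,\ \bigl\lceil2^k/\sqrt T\bigr\rceil,\ \frac{\sqrt{\Delta(0)}}{m+n}\Bigr).
\end{equation}
Set $x^{k+1}=\hat x$ if $F(\hat x)\le F(x^k)-\Delta(x^k)$. Otherwise let $x^{k+1}$ be the best one-coordinate change of $x^k$. This safeguard makes the decrease strict on every realization. The rate comes from the rounds.

\subsection{Fixed Point}

Let $u$ minimize $F$ over $X$, and write $\gap(x)=F(x)-F(u)$. For $x\in X$, Taylor's formula and the optimality of $u$ give
\begin{equation}\label{eq:gap}
\gap(x)=\ip{\nabla F(u)}{x-u}+\tfrac12\|A(x-u)\|^2,\qquad\ip{\nabla F(u)}{x-u}\ge0 .
\end{equation}
For problem \eqref{eq:nnqp} the Karush--Kuhn--Tucker (KKT) conditions are $\nabla F(x^*)\ge0$ and $\ip{\nabla F(x^*)}{x^*}=0$. They imply
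\begin{equation}\label{eq:kkt}
2\Delta(0)\le2|F^*|=h^Tx^*=\|Ax^*\|^2\le\|\,|A|x^*\|^2 .
\end{equation}

They also show that sampling does not disturb a solution. Suppose $z^t=\tilde z^t=x^*\le v^t$ and $y^t=\tilde y^t=Ax^*$. Then $\hat y^t=Ax^*$ and $\hat z^t=x^*$, so both sampled corrections vanish, and $r^t\le1$. Step 5 therefore leaves $z$, $y$ and $v$ unchanged, whichever entries are drawn.

\subsection{Convergence Analysis}

The difficulty is that the box $[0,v]$ need not contain a solution, and that the scaling $w/v$ changes randomly. Both effects are controlled by the multipliers of the constraints $z\le v$. Where $v_i$ is much larger than $u_i$, the multiplier gives a gain that pays for the change of scaling. Elsewhere it gives a loss, but it also makes $v_i$ grow geometrically, which soon ends the loss.

Fix a round and a minimizer $u$ over $X$. Put
\[
R=\|\,|A|u\|,\qquad\Gamma=\ip u{\nabla F(u)^-},\qquad\ell=1+\log_{1+\beta}(1+4R/\nu).
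\]
For problem \eqref{eq:nnqp} we have $\Gamma=0$. We use the abbreviations
\[
D_t=\diag(w^t/v^t),\quad\mu^t=w^t\xi^t,\quad
e^t=\hat z^t-\tilde z^t,\quad d^t=\hat y^t-\tilde y^t,\quad f^t=y^{t+1}-\hat y^t,
\]
\[
U=\sum_{t<K}\ip{\mu^t}{v^t},\qquad S=\tau^2\sum_{t<K}\bigl(\|d^t\|^2+\|f^t\|^2\bigr),
\]
and $\|z\|_D^2=z^TDz$. The vectors $v^t,c^t,w^t$ are nondecreasing in $t$, and $v^t\le s^t\le2v^t$. All points $z^l,\tilde z^l$ with $l\le t+1$ lie in $[0,v^t]$. We write $c^\sharp=c^{K-1}$ and $w^\sharp=w^{K-1}$ for the final weights. Finally, $\E_t$ is expectation conditional on everything computed before the draws of step $t$.

The auxiliary function in~\cite{XC} rests on a diagonal matrix that dominates $Q$. Our first lemma shows that $D_t$ dominates even the sampled products, in mean square.

\begin{lem}[Sampling]\label{lem:sample}
We have $\E_tq^t=A\hat z^t$, $\E_tg^t=A^T\hat y^t-h$, and
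\[
\E_t\|q^t-\tilde q^t\|^2\le\|e^t\|_{D_t}^2,\qquad
\E_t\|g^t-\tilde g^t\|_{D_t^{-1}}^2\le\|d^t\|^2 .
\]
On every realization, $\tau|g^t-\tilde g^t|\le w^t$ and $\tau|\tilde g^t-\tilde g^{t-1}|\le w^t$.
\end{lem}

\begin{proof}
The means follow directly from step 4. Omitting $t$ and using $|A|v\le|A|s\le c$, the two second moments are
\[
\sum_j(|A|s)_j\sum_i|A_{ji}|\frac{e_i^2}{s_i}\le\sum_i\frac{w_i}{v_i}e_i^2,
\qquad
\sum_iv_i\sum_j|A_{ji}|\frac{d_j^2}{c_j}\le\sum_jd_j^2 .
\]
The last two assertions follow from \eqref{eq:c} and $w^t=|A|^Tc^t$.
\end{proof}

For a function $\varphi$ define
\[
Z_t(\varphi)=(1-p)\varphi(z^t)+p\varphi(\tilde z^t)-\varphi(z^{t+1}),
\]
and define $Y_t(\varphi)$ in the same way from $y^t,\tilde y^t,y^{t+1}$. We apply these to
\[
\varphi_t(z)=\tfrac12z^TD_tz-u^TD_tz,\qquad\psi_y(\cdot)=\tfrac12\|\cdot-y\|^2 .
\]
The function $\varphi_t$ is $\frac12\|z-u\|_{D_t}^2$ without its constant term, which is very large when the envelope is small.

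\begin{lem}[One Step]\label{lem:step}
For every $y\in\mathbb R^m$,
\begin{align}
\tau\ip{g^t}{\hat z^t-u}&\le Z_t(\varphi_t)-\tfrac p2\|e^t\|_{D_t}^2
+\tfrac{\tau^2}2\|g^t-\tilde g^t\|_{D_t^{-1}}^2+\ip{\mu^t}{u-v^t},\label{eq:primal}\\
\sigma\bigl(\tfrac12\|\hat y^t\|^2-\tfrac12\|y\|^2-\ip{q^t}{\hat y^t-y}\bigr)
&\le Y_t(\psi_y)-\tfrac p2\|d^t\|^2-\tfrac14\|f^t\|^2+\sigma^2\|q^t-\tilde q^t\|^2 .\label{eq:dual}
\end{align}
\end{lem}

\begin{proof}
Omit $t$, and mark step $t+1$ by a prime. In the inner product defined by $D$,
\begin{align}
\ip{\bar z-z'}{z'-u}_D+\ip{\bar z-\hat z}{\hat z-z'}_D
&=\tfrac12\bigl(\|\bar z-u\|_D^2-\|\bar z-\hat z\|_D^2-\|z'-u\|_D^2-\|z'-\hat z\|_D^2\bigr)\notag\\
&\le Z(\varphi)-\tfrac p2\|e\|_D^2-\tfrac12\|z'-\hat z\|_D^2 .\label{eq:three}
\end{align}
Here we used that $\|\bar z-u\|_D^2-\|\bar z-\hat z\|_D^2$ is affine in $\bar z=(1-p)z+p\tilde z$.

By \eqref{eq:factor}, $\tau g=D(\bar z-z')+D(z'-vr)$. Consider the number $D_{ii}(z_i'-v_ir_i)(z_i'-u_i)$. It is zero if coordinate $i$ is not clipped. It is nonpositive if the coordinate is clipped at $0$ or at $\rho_i$, because $0\le u_i\le\rho_i$. In these cases $\mu_i=0$. If the coordinate is clipped at $v_i<\rho_i$, the number equals $\mu_i(u_i-v_i)$. Hence
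\[
\tau\ip g{z'-u}\le\ip{\bar z-z'}{z'-u}_D+\ip\mu{u-v}.
\]
Since $\hat z$ is the $D$-projection of $\bar z-\tau D^{-1}\tilde g$ onto a box containing $z'$,
\[
\tau\ip{\tilde g}{\hat z-z'}\le\ip{\bar z-\hat z}{\hat z-z'}_D .
\]
Add these two inequalities to $\tau\ip{g-\tilde g}{\hat z-z'}\le\frac{\tau^2}2\|g-\tilde g\|_{D^{-1}}^2+\frac12\|z'-\hat z\|_D^2$, and apply \eqref{eq:three}. This gives \eqref{eq:primal}.

For the dual vectors, $\sigma(y'-q)=\bar y-y'$ and $\sigma(\hat y-\tilde q)=\bar y-\hat y$. Convexity of $\frac12\|\cdot\|^2$ gives
\begin{align*}
\sigma\bigl(\tfrac12\|y'\|^2-\tfrac12\|y\|^2-\ip q{y'-y}\bigr)&\le\ip{\bar y-y'}{y'-y},\\
\sigma\bigl(\tfrac12\|\hat y\|^2-\tfrac12\|y'\|^2-\ip{\tilde q}{\hat y-y'}\bigr)&\le\ip{\bar y-\hat y}{\hat y-y'} .
\end{align*}
Add these to $\sigma\ip{q-\tilde q}f\le\sigma^2\|q-\tilde q\|^2+\frac14\|f\|^2$. The Euclidean analogue of \eqref{eq:three} then gives \eqref{eq:dual}.
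\end{proof}

The next three lemmas hold on every realization. The first accounts for the changing scaling.

\begin{lem}\label{lem:tele}
We have $\sum_{t<K}Y_t(\psi_y)\le\|y^0-y\|^2$ and
\[
\sum_{t<K}Z_t(\varphi_t)\le2\ip u{w^\sharp}+\tfrac12\|c^\sharp\|^2+2\beta\sum_{t<K}\ip u{\mu^t}.
\]
\end{lem}

\begin{proof}
Let $j$ be the remainder of $t$ modulo $T$, and put
\[
V_t(\varphi)=(1-p)\varphi(z^t)+(1-pj)\varphi(\tilde z^t)+p\sum_{l=t-j+1}^t\varphi(z^l).
\]
The coefficients are nonnegative and sum to $2-p$. For convex $\varphi$ we have $Z_t(\varphi)\le V_t(\varphi)-V_{t+1}(\varphi)$. This is an equality if $j<T-1$, and follows from Jensen's inequality if $j=T-1$. The same construction for the dual vectors gives $\sum_tY_t(\psi_y)\le2\psi_y(y^0)$, which is the first claim.

Since $V_0(\varphi_0)=0$,
\[
\sum_{t<K}Z_t(\varphi_t)\le-V_K(\varphi_{K-1})+\sum_{t<K-1}V_{t+1}(\varphi_{t+1}-\varphi_t).
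\]
On $[0,v^{K-1}]$ we have $\varphi_{K-1}\ge-\ip u{w^\sharp}$, so the first term is at most $2\ip u{w^\sharp}$.

For the other terms let $z\in[0,v^t]$, and mark step $t+1$ by a prime. Coordinate $i$ contributes $(D_{ii}'-D_{ii})(\frac12z_i^2-u_iz_i)$ to $(\varphi_{t+1}-\varphi_t)(z)$. If $D_{ii}'\ge D_{ii}$, this is at most $\frac12(w_i'-w_i)v_i$, because $v_i'\ge v_i$. Otherwise it is at most $u_iw_i(1-v_i/v_i')\le\beta u_i\mu_i$, because $w_i'\ge w_i$. Thus
\[
V_{t+1}(\varphi_{t+1}-\varphi_t)\le\ip{w'-w}v+2\beta\ip u\mu .
\]
Finally, $\ip{w'-w}v=\ip{c'-c}{|A|v}\le\ip{c'-c}c\le\frac12(\|c'\|^2-\|c\|^2)$, and these terms telescope.
\end{proof}

\begin{lem}[Size of the Weights]\label{lem:size}
$\ \|c^\sharp\|^2\le16(m+n)^2\nu^2+\frac12U+12S$.
\end{lem}

\begin{proof}
Let $P=|A|^T|A|$. Since $v^{t+1}+v^t\le3v^t$ and $Pv^t\le w^t$,
\[
\|\,|A|v^{t+1}\|^2-\|\,|A|v^t\|^2=\ip{v^{t+1}-v^t}{P(v^{t+1}+v^t)}\le3\beta\ip{\mu^t}{v^t}.
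\]
Also $\|\,|A|v^0\|\le n\nu$, so $\|\,|A|v^K\|^2\le n^2\nu^2+3\beta U$.

Each change of $\tilde y$ is the average of $d^t+f^t$ over a block of $T$ steps, and the blocks are disjoint. Hence $\tau^2\sum_{t<K}\|\tilde y^t-\tilde y^{t-1}\|^2\le2S$.

Each $c_j^\sharp$ either equals $\nu$ or is at most twice the $j$th entry of the right side of \eqref{eq:c} at some step. As $s^t\le2v^K$,
\[
\|c^\sharp\|^2\le m\nu^2+4\bigl(4\|\,|A|v^K\|^2+S+2S\bigr)\le(m+16n^2)\nu^2+48\beta U+12S .
\]
Since $\beta=1/96$, the lemma follows.
\end{proof}

\begin{lem}[Size of the Multipliers]\label{lem:mult}
For every $i$,
\[
\sum_{t<K:\ v_i^t<4u_i}\mu_i^t\le\ell\bigl((\ell+4)w_i^\sharp+\tau\nabla F(x)_i^-\bigr).
\]
\end{lem}

\begin{proof}
Only the steps in $J=\{t<K:v_i^t<\min\{4u_i,\rho_i\}\}$ contribute, and $J$ is an initial segment of the steps. We have $u_i\|a_i\|\le R$, so $v_i^t/v_i^0<4R/\nu$ on $J$. Moreover $1+\beta a\ge(1+\beta)^a$ for $0\le a\le1$. Applying this to \eqref{eq:update} at all steps of $J$ but the last gives
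\begin{equation}\label{eq:count}
\sum_{t\in J}\min\{\xi_i^t,1\}\le\ell .
\end{equation}

Call $t\in J$ \emph{large} if $\xi_i^t>1$ and \emph{small} otherwise. By \eqref{eq:count} there are at most $\ell$ large steps. At a small step $\mu_i^t\le w_i^\sharp\xi_i^t$, and $r_i^t\le2$ gives $-\tau g_i^t\le2w_i^\sharp$. At a large step, $\bar z_i^t\le v_i^t$ gives $\mu_i^t\le-\tau g_i^t$.

Let $t$ be large. If a small step precedes it, let $l$ be the last one. Then $t-l\le\ell$, and the last two bounds of Lemma~\ref{lem:sample} give
\[
-\tau g_i^t\le-\tau g_i^l+(\ell+2)w_i^\sharp\le(\ell+4)w_i^\sharp .
\]
If no small step precedes it, then $t<\ell$, and in the same way $-\tau g_i^t\le-\tau\tilde g_i^0+(\ell+1)w_i^\sharp$. Here $\tilde g^0=\nabla F(x)$. So at every $t\in J$,
\[
\mu_i^t\le\min\{\xi_i^t,1\}\bigl((\ell+4)w_i^\sharp+\tau\nabla F(x)_i^-\bigr),
\]
and \eqref{eq:count} completes the proof.
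\end{proof}

Together these estimates bound the error after a round and the final weights at once.

\begin{lem}[One Round]\label{lem:round}
The output $\hat x$ of \textup{Round}$(x,\tau,\nu)$ satisfies
\[
2312\,\tau^2T\,\E\gap(\hat x)+\tfrac14\E\|c^\sharp\|^2
\le289\,\tau^2T\gap(x)+16(m+n)^2\nu^2+146\,\ell^4R^2+2\ell\tau\Gamma .
\]
\end{lem}

\begin{proof}
A round has finitely many outcomes, so all expectations exist. Let
\[
\mathcal L(z,y)=\ip y{Az}-\tfrac12\|y\|^2-h^Tz .
\]
This function is affine in $z$, and $\mathcal L(z,y)\le F(z)$ with equality at $y=Az$. Take $y=A\hat x$. Then
\begin{align*}
K\gap(\hat x)&\le\sum_t\bigl(\mathcal L(\hat z^t,y)-\mathcal L(u,\hat y^t)\bigr)\\
&=\sum_t\Bigl(\ip{\E_tg^t}{\hat z^t-u}+\tfrac12\|\hat y^t\|^2-\tfrac12\|y\|^2-\ip{\E_tq^t}{\hat y^t-y}\Bigr).
\end{align*}
Replace $\E_tg^t$ and $\E_tq^t$ by $g^t$ and $q^t$. With $M=\sum_t(q^t-\E_tq^t)$, the correction to be added is
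\[
-\sum_t\ip{g^t-\E_tg^t}{\hat z^t-u}+\sum_t\ip{q^t-\E_tq^t}{\hat y^t-y^0}+\ip M{y^0-y}.
\]
The two sums have mean zero. For the last term put $\omega=\tau/\sigma=48\tau^2T$. By orthogonality of martingale differences and Lemma~\ref{lem:sample},
\[
\tau\,\E\ip M{y^0-y}\le\frac\omega2\E\|y^0-y\|^2+\frac p{96}\sum_t\E\|e^t\|_{D_t}^2 .
\]

Now add \eqref{eq:primal} to $\omega$ times \eqref{eq:dual}, sum over $t$, and apply Lemma~\ref{lem:tele}. These steps are valid on each realization, so the random choice of $y$ is allowed. Take expectations and use Lemma~\ref{lem:sample}. The coefficient of $\E\|e^t\|_{D_t}^2$ is $-\frac p2+\frac p{48}+\frac p{96}<0$. That of $\E\|d^t\|^2$ is $\frac12\tau^2-24\tau^2$, and that of $\E\|f^t\|^2$ is $-12\tau^2T$. Both are at most $-12\tau^2$. Since $1+2\beta\le2$, we obtain
\[
\tau K\,\E\gap(\hat x)\le\E\Bigl[\tfrac32\omega\|y^0-y\|^2
+\Bigl(\tfrac12\|c^\sharp\|^2-12S-\tfrac12U\Bigr)
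+\Bigl(2\ip u{w^\sharp}+\sum_t\ip{\mu^t}{2u-\tfrac12v^t}\Bigr)\Bigr].
\]

We bound the three terms in turn. By \eqref{eq:gap}, $\|y^0-y\|^2=\|A(x-\hat x)\|^2\le4(\gap(x)+\gap(\hat x))$. So the first term is at most $288\tau^2T(\gap(x)+\gap(\hat x))$. By Lemma~\ref{lem:size}, the second is at most $16(m+n)^2\nu^2-\frac12\|c^\sharp\|^2$.

In the third term, the entries with $v_i^t\ge4u_i$ contribute nothing positive to the sum. Furthermore $\ip u{w^\sharp}=\ip{|A|u}{c^\sharp}\le R\|c^\sharp\|$, and
\[
\ip u{\nabla F(x)^-}\le\Gamma+\ip{|A|u}{|A(x-u)|}\le\Gamma+R\sqrt{2\gap(x)} .
\]
By Lemma~\ref{lem:mult} and $\ell\ge1$, the third term is therefore at most
\[
12\ell^2R\|c^\sharp\|+2\ell\tau\Gamma+2\ell\tau R\sqrt{2\gap(x)}
\le\tfrac14\|c^\sharp\|^2+146\,\ell^4R^2+2\ell\tau\Gamma+\tau^2\gap(x).
\]
Collecting terms and using $\tau K=2600\tau^2T$ proves the lemma.
\end{proof}

In counting work, an arithmetic operation, a square root, a comparison and a uniform random number each have unit cost.

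\begin{lem}[Work]\label{lem:work}
A round can be carried out in
\[
O\Bigl(N\log(m+n)\,\bigl(\tau+\log(\E\|c^\sharp\|^2/\nu^2)\bigr)\Bigr)
\]
expected operations.
\end{lem}

\begin{proof}
For each row $j$ keep a balanced binary tree of partial sums of the nonzero numbers $|A_{ji}|s_i$. For each column $i$ keep one for the numbers $|A_{ji}|c_j$. The roots hold $|A|s$ and $w$. A draw, or the change of one leaf, costs $O(\log(m+n))$.

Apart from doublings and snapshots, a step thus costs $O((m+n)\log(m+n))$. There are $O(\tau T)$ steps, and $T(m+n)\le3N$. There are $O(\tau)$ snapshots, each costing $O(N)$.

Doubling $s_i$ changes one leaf for each nonzero entry of column $i$, and doubling $c_j$ changes one for each nonzero entry of row $j$. Throughout the round $\|a_i\|s_i\le\|c^\sharp\|$ and $c_j\le\|c^\sharp\|$, and both quantities start at $\nu$. So each $s_i$ and each $c_j$ is doubled at most $\log_2(\|c^\sharp\|/\nu)$ times. Jensen's inequality bounds the mean of this logarithm.
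\end{proof}

When $Q$ is positive definite, define the condition number
\begin{equation}\label{eq:kappa}
\kappa(A)=\max_{d\ne0}\frac{\|\,|A|\,|d|\,\|^2}{\|Ad\|^2}\ge1 .
\end{equation}
It does not change when the columns of $A$ are rescaled.

\begin{lem}\label{lem:coord}
In problem \eqref{eq:nnqp} with $Q$ positive definite, $\Delta(x)\ge\gap(x)/(4n\kappa(A))$ for all $x\ge0$.
\end{lem}

\begin{proof}
Let $d=x^*-x$ and $\theta=1/(2\kappa(A))$. Each of the $n$ changes $x_i\to x_i+\theta d_i$ is feasible. Made separately, they change $F$ by amounts whose sum is
\[
\theta\ip{\nabla F(x)}d+\tfrac12\theta^2\sum_i\|a_i\|^2d_i^2 .
\]
By convexity, $\ip{\nabla F(x)}d\le-\gap(x)$. By \eqref{eq:gap}, $\sum_i\|a_i\|^2d_i^2\le\|\,|A|\,|d|\,\|^2\le2\kappa(A)\gap(x)$. The sum is therefore at most $-\gap(x)/(4\kappa(A))$.
\end{proof}

We can now prove the main result.

\begin{thm}[Monotone Convergence and Complexity]\label{thm:main}
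Let $x^*$ be any minimizer of \eqref{eq:nnqp}, and put
\[
R=\|\,|A|x^*\|,\qquad L=\log\frac{(m+n)R}{\sqrt{\Delta(0)}} .
\]
The iteration \eqref{eq:outer} has the following properties, with absolute implied constants.
\begin{enumerate}
\item[(i)] On every realization, $F(x^{k+1})\le F(x^k)$, and the inequality is strict unless $x^k$ is a minimizer. If $Q$ is positive definite, then $x^k\to x^*$ on every realization.
\item[(ii)] Whether or not $Q$ is singular, $\E F(x^k)-F^*=O(L^4R^24^{-k})$, and $F(x^k)\to F^*$ almost surely.
\item[(iii)] Computing $x^k$ takes $O\bigl(\log(m+n)\,(kLN+2^k\sqrt{N(m+n)})\bigr)$ expected operations.
\end{enumerate}
In particular, for $0<\varepsilon\le1$, the bound $\E F(x^k)-F^*\le\varepsilon R^2$ is reached in
\[
O\Bigl(L^2N\log\frac{2L}\varepsilon+L^3\sqrt{\frac{N(m+n)}\varepsilon}\,\Bigr)
\]
expected operations.
\end{thm}

\begin{proof}
By construction, $F(x^{k+1})\le F(x^k)-\Delta(x^k)$. If $x^k$ is not a minimizer, it violates a KKT condition in some coordinate, so $\Delta(x^k)>0$. If $Q$ is positive definite, Lemma~\ref{lem:coord} gives $\gap(x^k)\to0$, and \eqref{eq:gap} gives $x^k\to x^*$. This proves (i).

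By \eqref{eq:kkt}, $L\ge\max\{1,\log(m+n)\}$, and both $(m+n)^2\nu^2=\Delta(0)$ and $\gap(x^0)$ are at most $R^2/2$. With $u=x^*$ we have $\Gamma=0$ and $\ell=O(L)$. The parameter $\tau$ of round $k$ satisfies
\[
4^k\le\tau^2T\le2\cdot4^k+2T .
\]
Apply Lemma~\ref{lem:round} conditionally on $x^k$. Since $2312=8\cdot289$ and $F(x^{k+1})\le F(\hat x)$,
\[
\E\gap(x^{k+1})\le\tfrac18\E\gap(x^k)+CL^4R^24^{-k}
\]
for an absolute constant $C\ge1$. Induction gives $\E\gap(x^k)\le8CL^4R^24^{-k}$. A nonnegative, nonincreasing sequence whose means tend to zero tends to zero almost surely. This proves (ii).

Lemma~\ref{lem:round} and (ii) also give $\E\|c^\sharp\|^2=O((L^4+T)R^2)$ in every round. Since $T\le m+n$ and $R/\nu=e^L$, we have $\log(\E\|c^\sharp\|^2/\nu^2)=O(L)$. By Lemma~\ref{lem:work} and Jensen's inequality, round $k$ and its safeguard take $O(N\log(m+n)(L+2^k/\sqrt T))$ expected operations. Summing and using $N/\sqrt T\le\sqrt{N(m+n)}$ proves (iii).

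For the last assertion take the least $k$ with $4^k\ge8CL^4/\varepsilon$.
\end{proof}

\section{Applications}\label{sec:app}

We specialize the analysis to two classes of problems.

\subsection{Nonnegative Data}

Matrices that describe projection, blurring, bilinear interpolation and decimation have nonnegative entries. The super-resolution model in~\cite{XC} is of this kind. For such matrices the error becomes relative and $L$ is bounded in terms of the dimensions.

\begin{cor}\label{cor:nonneg}
Let $A\ge0$, $0<\varepsilon\le1$ and $\lambda=\log(2(m+n))$. Then $\E F(x^k)-F^*\le\varepsilon|F^*|$ is reached in
\[
O\Bigl(\lambda^2N\log(2\lambda/\varepsilon)+\lambda^3\sqrt{N(m+n)/\varepsilon}\Bigr)
\]
expected operations.
\end{cor}

\begin{proof}
By \eqref{eq:kkt}, $R^2=2|F^*|=h^Tx^*$. Since $Q\ge0$, we have $\sum_i\|a_i\|^2(x_i^*)^2\le R^2$. Hence
\[
R^2\le\sqrt{2\Delta(0)}\sum_i\|a_i\|x_i^*\le\sqrt{2n\Delta(0)}\,R .
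\]
Thus $L=O(\lambda)$, and Theorem~\ref{thm:main} applies with $\varepsilon/2$.
\end{proof}

So every relative accuracy $\varepsilon\ge(m+n)/N$ costs nearly linear work. The unmodified iteration can need order $1/\varepsilon$ dense products.

\begin{prop}
For every even $n$, every $k\ge1$ and every $\delta>0$, there are a nonsingular $n\times n$ matrix $A$ with positive entries and a vector $b$ such that iteration \eqref{eq:xc}, started at $\one/n$, has $F(x^k)-F^*>|F^*|/(4k)$.
\end{prop}

\begin{proof}
Let $\eta=1/(2k)$. Let $h_i=1$ on half of the coordinates and $h_i=1-\eta$ on the other half. First take $Q=\one\one^T$, so that $F^*=-\frac12$. Let $M_1$ and $M_2$ be the sums of $x$ over the two halves, and let $M=M_1+M_2$.

Each step multiplies $M_2/M_1$ by $(1-\eta+\delta)/(1+\delta)\ge1-\eta$. After $k$ steps, therefore, $M_2/M_1\ge\frac12$, and
\[
F(x^k)-F^*=\tfrac12(M-1)^2+\eta M_2\ge\tfrac12(M-1)^2+\frac{\eta M}3
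\ge\frac\eta3-\frac{\eta^2}{18}>\frac\eta4=\frac{|F^*|}{4k}.
\]
Now take $A=n^{-1/2}\one\one^T+\theta I$ with $\theta>0$, and $b=A^{-T}h$. As $\theta\to0$, the matrix $A^TA$ tends to $\one\one^T$, and $x^k$ tends to the iterate above. The optimal value also converges, since $A^TA\ge\one\one^T$ keeps the minimizers bounded. The strict inequality thus persists for small $\theta$.
\end{proof}

\subsection{Positive Definite Problems}\label{sec:pd}

Under the hypothesis of~\cite{XC}, centering each round at the current point gives linear convergence. The signs of $A$ are arbitrary, and strict complementarity is not needed.

\begin{cor}
Let $Q$ be positive definite, let a number $\kappa\ge\kappa(A)$ be given, and put $\Lambda=\log(2(m+n)\kappa)$. From any $x^0\ge0$ and for $0<\varepsilon\le\frac12$, a sequence of nonnegative points with nonincreasing objective values reaches $\E\gap(x^k)\le\varepsilon\gap(x^0)$ in
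\[
O\Bigl(\bigl(\Lambda^2N+\Lambda^3\sqrt{\kappa N(m+n)}\,\bigr)\log(1/\varepsilon)\Bigr)
\]
expected operations.
\end{cor}

\begin{proof}
It suffices to halve the expected gap from a nonoptimal point $x\ge0$. Put $G=\gap(x)$, and minimize
\[
F(x+x'-x'')-F(x)\qquad\text{over}\quad x'\ge0,\quad0\le x''\le x .
\]
This is a problem of the form treated in Section~\ref{sec:alg}, with matrix $[A,\,-A]$, and its gap at the origin is $G$. With $d=x^*-x$, one minimizer is $u=(d^+,d^-)$. By \eqref{eq:kappa}, \eqref{eq:gap} and the KKT conditions at $x^*$,
\[
R^2=\|\,|A|\,|d|\,\|^2\le2\kappa G,\qquad
\Gamma=\ip{d^-}{\nabla F(x^*)}=\ip{x-x^*}{\nabla F(x^*)}\le G .
\]

Run one round on this problem from the origin, with
\[
\nu=\frac{\sqrt{\Delta(x)}}{m+2n},\qquad\tau=\bigl\lceil C\Lambda^2\sqrt{\kappa/T}\,\bigr\rceil,
\]
where $T$ belongs to the new matrix and $C$ is an absolute constant. By Lemma~\ref{lem:coord}, $G/(4n\kappa)\le\Delta(x)\le G$, so $\ell=O(\Lambda)$. Moreover $\tau^2T\ge C^2\Lambda^4\kappa$ and $\tau T\ge C\Lambda^2$. For $C$ large enough, Lemma~\ref{lem:round} bounds the expected new gap by $G/2$.

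The same lemma gives $\log(\E\|c^\sharp\|^2/\nu^2)=O(\Lambda)$. By Lemma~\ref{lem:work}, the round takes $O(\Lambda^2N+\Lambda^3\sqrt{\kappa N(m+n)})$ expected operations. Keep the better of the old and new points, and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times.
\end{proof}

\section{Summary}\label{sec:sum}

We separated the vector that is multiplied in the iteration of Xiao and Chen from the current point, and used it to set both the scaling and the probabilities with which matrix entries are sampled. The resulting method is monotone and globally convergent. It reaches expected error $\varepsilon\|\,|A|x^*\|^2$ in $\widetilde O(N+\sqrt{N(m+n)/\varepsilon})$ expected operations, a bound that the original iteration does not satisfy.

The method needs access to the entries of $A$. Its advantage over~\cite{DLPS} is in the worst-case bound, and it disappears when $N/(m+n)$ is only polylogarithmic. We have not optimized the constants or the logarithms, and we report no numerical experiments, so the practical performance remains to be studied.

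\end{document}
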